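# A SHORT PROOF OF STRONG CONVERGENCE FOR THE PARALLEL INERTIAL PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Anh, Gibali and Truong. The theorem concerns a strongly monotone, Lipschitz continuous variational inequality in a real Hilbert space, posed over the nonempty common fixed point set of finitely many demicontractive mappings that are demiclosed at zero. The parameter conditions are the original ones: the steps vanish and are not summable, the inertial displacement is at most of the order of the squared step, and the relaxation parameters stay away from both ends of their admissible interval. The proof treats the squared fixed point residual, divided by the step, as a penalty. It needs no preliminary bound on the iterates and no division into cases, and it does not use Maingé's lemma or its variants.

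2020 *Mathematics Subject Classification.* 47J20, 47J25, 47H09, 65K15.

*Key words and phrases.* Variational inequality, demicontractive mapping, hybrid steepest descent, inertial technique, quadratic penalty.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $\|\cdot\|$ its norm. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $Fix(S)$ is the set of fixed points of a mapping $S$. We are concerned with the following problem of Yamada [13].

**Problem 1.** Given $F:\mathbb H\to\mathbb H$ and $S_i:\mathbb H\to\mathbb H$ for $i\in I:=\{1,\dots,n\}$, put $\Omega:=\bigcap_{i\in I}Fix(S_i)$. Find $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega.$$

Yamada's hybrid steepest descent method solves this problem for nonexpansive mappings without projecting onto $\Omega$. It has the form

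$$x^{k+1}=T_k(x^k)-s_kF(T_k(x^k)),\tag{1.1}$$

where $T_k$ is built from the $S_i$ and $s_k\to0$. Quasi-nonexpansive versions were studied by Yamada and Ogura [14], Cegielski and Zalas [6], and Aoyama and Kohsaka [2]. Anh, Gibali and Truong [1] treated demicontractive mappings by the *Parallel Inertial Proximal Algorithm* (PIPA), which adds an inertial step to (1.1) and selects the relaxed mapping with the largest displacement. Their main result [1, Theorem 3.4] is the strong convergence of this algorithm.

The difficulty is that $\|x^k-x^*\|$ need not decrease, so it is not clear in advance that the fixed point residuals tend to zero. We know of three ways in which this has been handled.

1. *Two cases.* The proof in [1] first bounds the iterates. It then uses Xu's lemma [12, Lemma 2.5] if $\|x^k-x^*\|$ is eventually nonincreasing, and Maingé's sequence of last ascent times [10] otherwise. Each case needs a weak compactness argument.

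2. *A stronger lemma on real sequences.* The lemmas of Saejung and Yotkaew [11] and of He and Yang [9] give the shortest earlier route known to us for results of this kind. One still bounds the iterates first, and the two cases move into the proof of the lemma.

3. *Regularity.* If small residuals force a small distance to $\Omega$, one can first prove that the distance from $x^k$ to $\Omega$ tends to zero; see [6], [8, Theorem 2.17] and, for Halpern's iteration in Euclidean space, Barros et al. [4, Section 3.1]. In infinite dimensions this property does not follow from demiclosedness [8, Section 2.2].

Our purpose is to prove the theorem of [1] without any of these devices. We keep the residual inside the error term of the basic recursion, together with part of the gain from strong monotonicity. After moving $x^*$ to the origin, this gives

$$\|x^{k+1}\|^2\le(1-\theta_k)\|x^k\|^2-\theta_kq_k+o(\theta_k),$$

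where $\theta_k$ is a rescaled step and $q_k$ is a coercive quadratic plus a multiple of the squared residual divided by $\theta_k$. Indices with $q_k\ge0$ do no harm. At the remaining indices, the inequality $q_k<0$ itself shows that the points are bounded and the residuals tend to zero. One weak limit then gives $\liminf q_k\ge0$, and the theorem follows.

Several ingredients are classical. The relaxation estimate in (3.4) is the standard one [10, Remark 4.2], and the closing lines of the proof are the usual argument for Xu's lemma; both are written out in full. The weak limit argument is modelled on the convergence proof for the quadratic penalty method, which goes back to Courant [7]. Balancing a linear term against a growing penalty is also familiar from the work of Attouch and Czarnecki [3]. Our contribution is the choice of $q_k$, which removes both the boundedness step and the case analysis.

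Section 2 contains the definitions and shows that Problem 1 is uniquely solvable under the hypotheses of the theorem. Section 3 proves the theorem. Section 4 shows that neither strict bound on the relaxation parameters can be dropped.

## 2. Preliminaries

We use three textbook facts: bounded sequences in $\mathbb H$ have weakly convergent subsequences; a contraction of $\mathbb H$ has exactly one fixed point; and the metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, with $p=P_C(x)$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

**Definition 2.1.** A mapping $T:\mathbb H\to\mathbb H$ is

1. *$\beta$-strongly monotone*, where $\beta>0$, if $\langle T(x)-T(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;
2. *$L$-Lipschitz continuous*, where $L>0$, if $\|T(x)-T(y)\|\le L\|x-y\|$ for all $x,y$;
3. *$\rho$-demicontractive*, where $0\le\rho<1$, if $\|T(x)-p\|^2\le\|x-p\|^2+\rho\|x-T(x)\|^2$ for all $x\in\mathbb H$ and $p\in Fix(T)$;
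4. *demiclosed at zero* if $y^k\rightharpoonup y$ and $y^k-T(y^k)\to0$ imply $y\in Fix(T)$.

Writing $T(x)-p=(x-p)-(x-T(x))$ and expanding the square turns the inequality in item 3 into

$$2\langle x-p,x-T(x)\rangle\ge(1-\rho)\|x-T(x)\|^2,\quad\forall x\in\mathbb H.\tag{2.1}$$

The next lemma is well known; compare [5, Proposition 2.6] and [8, Section 1]. It serves only to provide the point $x^*$.

**Lemma 2.2.** *If $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, each $S_i$ is demicontractive and $\Omega\ne\emptyset$, then Problem 1 has exactly one solution.*

*Proof.* Every fixed point $p$ of a $\rho$-demicontractive mapping $T$ satisfies (2.1). Conversely, any $p$ satisfying (2.1) is a fixed point, as the choice $x=p$ shows. The inequalities (2.1) are continuous and affine in $p$, so $Fix(T)$ is closed and convex. Hence so is $\Omega$.

For $\lambda=\beta/L^2$ we have

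$$\|x-y-\lambda(F(x)-F(y))\|^2\le(1-\beta^2/L^2)\|x-y\|^2.$$

Thus $x\mapsto P_\Omega(x-\lambda F(x))$ is a contraction. By the characterization of $P_\Omega$, its fixed points are exactly the solutions of Problem 1. $\square$

## 3. Main result

We take the parameters of [1]. For all $k\ge1$ and $i\in I$,

$$\begin{cases}
a\in(0,1),\quad\lambda_k\in[\bar a,\hat a]\subset\left(0,\frac{2\beta}{L^2}\right),\quad\sqrt{1-2\lambda_k\beta+\lambda_k^2L^2}<1-a,\\
\zeta_k\in(0,1),\quad\zeta_k\to0,\quad\sum_{k=1}^\infty\zeta_k=+\infty,\\
0\le\tau_k\le\zeta_k^2,\quad\mu_k>0,\\
0<\bar b<\gamma_{k,i}<\hat b<1-\max_{j\in I}\beta_j.
\end{cases}\tag{3.1}$$

In [1] the last line is written as $\gamma_{k,i}\in(\bar b,\hat b)\subset(0,1-\max_j\beta_j)$. The proof there uses the strict inequalities at both ends, and Section 4 shows that the statement would be false without either of them.

**Algorithm 3.1** (PIPA [1])**.** Fix $x^0,x^1\in\mathbb H$. For $k=1,2,\dots$, perform the following steps.

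*Step 1.* Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k=\min\{\tau_k/\|x^k-x^{k-1}\|,\ \mu_k\}$ if $x^k\ne x^{k-1}$, and $\alpha_k=\mu_k$ otherwise.

*Step 2.* Put $u_i^k=(1-\gamma_{k,i})w^k+\gamma_{k,i}S_i(w^k)$ for $i\in I$. Select an index $i_0$ that maximizes $\|u_i^k-w^k\|$, and put $t^k=u_{i_0}^k$.

*Step 3.* Put $x^{k+1}=(1-\zeta_k)t^k+\zeta_k[t^k-\lambda_kF(t^k)]$.

**Condition 3.2.** $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous.

**Condition 3.3.** Each $S_i$ is $\beta_i$-demicontractive and demiclosed at zero, and $\Omega\neq\emptyset$.

**Theorem 3.4** ([1, Theorem 3.4])**.** *Under Conditions 3.2 and 3.3 and with the parameters (3.1), Problem 1 has a unique solution $x^*$, and every sequence $\{x^k\}$ produced by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Lemma 2.2 provides $x^*$. The hypotheses and the algorithm are invariant under translation, so we may assume $x^*=0$. Put

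$$G:=\frac2\beta F,\qquad g:=G(0),\qquad\ell:=\frac{2L}\beta,\qquad\theta_k:=\frac\beta2\zeta_k\lambda_k.$$

Then $x^{k+1}=t^k-\theta_kG(t^k)$, and $\langle g,z\rangle\ge0$ for all $z\in\Omega$. By (3.1),

$$\theta_k>0,\qquad\theta_k\to0,\qquad\sum_k\theta_k=+\infty,\qquad\tau_k/\theta_k\to0.\tag{3.2}$$

We consider only $k$ so large that $\tau_k\le\theta_k\le\frac14$ and $2\ell^2\theta_k\le1$.

*The recursion.* Condition 3.2 gives $\langle G(t),t\rangle\ge\langle g,t\rangle+2\|t\|^2$ and $\|G(t)\|^2\le2\|g\|^2+2\ell^2\|t\|^2$ for every $t\in\mathbb H$. Expanding $\|t^k-\theta_kG(t^k)\|^2$, we obtain

$$\|x^{k+1}\|^2\le(1-2\theta_k)\|t^k\|^2-\theta_k\big(\|t^k\|^2+2\langle g,t^k\rangle\big)+2\theta_k^2\|g\|^2.\tag{3.3}$$

Define $c>0$ by $1+2c=(1-\max_j\beta_j)/\hat b$. Since $w^k-t^k=\gamma_{k,i_0}(w^k-S_{i_0}(w^k))$, inequality (2.1) with $p=0$ gives $2\langle w^k,w^k-t^k\rangle\ge(1+2c)\|w^k-t^k\|^2$. This is equivalent to the first inequality in

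$$\|t^k\|^2+2c\|w^k-t^k\|^2\le\|w^k\|^2\le(\|x^k\|+\tau_k)^2\le(1+\theta_k)\|x^k\|^2+2\tau_k.\tag{3.4}$$

The second comes from Step 1, and the third from $2\|x^k\|\le\|x^k\|^2+1$. Multiply (3.4) by $1-2\theta_k\in[\frac12,1]$ and substitute into (3.3). As $(1-2\theta_k)(1+\theta_k)\le1-\theta_k$, we get

$$\|x^{k+1}\|^2\le(1-\theta_k)\|x^k\|^2-\theta_kq_k+2\tau_k+2\theta_k^2\|g\|^2,\tag{3.5}$$

where

$$q_k:=\|t^k\|^2+2\langle g,t^k\rangle+\frac c{\theta_k}\|w^k-t^k\|^2.$$

*The lower bound for $q_k$.* Fix $\varepsilon>0$. We claim that $q_k>-\varepsilon$ for all large $k$. Otherwise $q_k\le-\varepsilon$ along a subsequence, on which

$$\|t^k+g\|^2+\frac c{\theta_k}\|w^k-t^k\|^2=q_k+\|g\|^2\le\|g\|^2.$$

Along this subsequence, therefore, $t^k$ is bounded and $w^k-t^k\to0$. After a further extraction, $t^k$ and $w^k$ converge weakly to the same point $z$. By the choice of $i_0$,

$$\bar b\,\|w^k-S_i(w^k)\|\le\|w^k-u_i^k\|\le\|w^k-t^k\|\to0,\quad\forall i\in I,$$

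so $z\in\Omega$ by demiclosedness. But then $-\varepsilon\ge q_k\ge2\langle g,t^k\rangle\to2\langle g,z\rangle\ge0$, a contradiction.

*Conclusion.* By the claim, (3.2) and (3.5), there is $K$ such that

$$\|x^{k+1}\|^2-2\varepsilon\le(1-\theta_k)\big(\|x^k\|^2-2\varepsilon\big),\quad\forall k\ge K.$$

Since $\prod_{k=K}^m(1-\theta_k)\le\exp(-\sum_{k=K}^m\theta_k)\to0$ as $m\to\infty$, iterating this inequality gives $\limsup_k\|x^k\|^2\le2\varepsilon$. As $\varepsilon>0$ was arbitrary, $x^k\to0=x^*$. $\square$

**Remark 3.5.** The function $t\mapsto\|t\|^2+2\langle g,t\rangle$ has minimum value $0$ on $\Omega$. The number $q_k$ adds to its value at $t^k$ a penalty for infeasibility, with weight $c/\theta_k\to+\infty$. The claim in the proof is the usual fact that penalized values cannot stay a fixed amount below the constrained minimum.

**Remark 3.6.** The parameters $\zeta_k$, $\lambda_k$ and $\tau_k\ge0$ enter the proof only through (3.2). In particular, the constant $a$ and the bound $\hat a<2\beta/L^2$ are not needed, and $\tau_k\le\zeta_k^2$ may be weakened to $\tau_k/\zeta_k\to0$.

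## 4. Examples

We show that Theorem 3.4 fails if (3.1) is relaxed to allow $\bar b=0$ or $\hat b=1-\max_j\beta_j$. Take $\mathbb H=\mathbb R$, $n=1$, $S_1(x)=-x$ and $F(x)=x-1$. Conditions 3.2 and 3.3 hold with $\beta=L=1$ and $\beta_1=0$. Here $\Omega=\{0\}$, so $x^*=0$. With $a=\frac12$, $\lambda_k=\mu_k=1$ and $\tau_k=0$, Algorithm 3.1 becomes

$$x^{k+1}=(1-\zeta_k)(1-2\gamma_{k,1})x^k+\zeta_k.\tag{4.1}$$

**Example 4.1** ($\bar b=0$)**.** Let $\zeta_k=\frac1{k+1}$, $\gamma_{k,1}=\frac1{2k}\in(0,\frac34)$ and $x^1=\frac12$. Then (4.1) gives $x^k=\frac12$ for all $k\ge1$.

**Example 4.2** ($\hat b=1$)**.** For $j\ge1$ put $h_j=\frac1{j+6}$ and

$$\zeta_{2j-1}=5h_j,\qquad\kappa_{2j-1}=1-6h_j,\qquad\zeta_{2j}=h_j,\qquad\kappa_{2j}=\frac{1+2h_j}{1+4h_j}.$$

Since $h_j\le\frac17$, we have $0<\kappa_k<1-\zeta_k$ for every $k$. Hence $\gamma_{k,1}:=\frac12\big(1+\frac{\kappa_k}{1-\zeta_k}\big)$ lies in $(\frac12,1)$, and (4.1) reads $x^{k+1}=\zeta_k-\kappa_kx^k$. Starting from $x^1=-\frac12$, induction gives $x^{2j}=\frac12+2h_j$ and $x^{2j+1}=-\frac12$ for all $j\ge1$. The sequence does not converge.
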